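# Exact Limits of the Variance–Discrimination Trade-off over Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic graph neural networks (SGNNs) process signals over graphs whose links fail at random. Known variance bounds suggest that robustness costs discrimination power, but they are upper bounds for particular implementations. We determine this trade-off over all linear architectures with $P$ random shifts, whatever their depth, width or memory. We first prove an inequality, valid on every graph, that constrains the complex level sets of the mean frequency response. It yields two laws that are exact for Laplacians of large regular graphs that are edge-transitive or have high girth. Inside the spectrum, the steepest response with variance at most $C_v$ has slope
$$
(1+o(1))\,\frac{\pi}{4\rho}\,\frac{P}{\log^2\!\big(P/\log(e+C_v)\big)},
$$
where $\rho$ is an explicit noise density, and distinct frequencies must share this resolution. Across a spectral gap, the optimal exponential rejection rate is given by the Green function of a Hele-Shaw domain. Recursions with time-invariant feedback attain both laws. By comparison, the standard stochastic graph filter reaches only slope $O(\log(e+C_v))$ at any order, while ReLU networks exceed the linear limit.

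## I. Introduction

A graph filter separates spectral components of a signal by exchanging values between neighboring nodes. With reliable links, $P$ exchanges implement any polynomial of degree $P$ in the shift operator. Two classical theorems then describe its discrimination power. Bernstein's inequality says that a bounded response has slope at most of order $P$ inside the spectrum. Chebyshev's theorem gives the best exponential rate for separating a frequency from a band. With random links, each exchange injects noise that later exchanges amplify, and the degree no longer tells which responses are usable.

The mean and variance of filters over random graphs were studied in [2], and the analysis was extended to SGNNs in [3]. The works in [5], [6] design robust filter coefficients and error feedback. For consensus, [7] computes convergence rates under link failures and [8] accelerates randomized gossip. Gao and Isufi [1] train SGNNs under a variance constraint. They bound the variance by a Lipschitz constant of the filters and infer a trade-off with discrimination power, as [4] does for deterministic perturbations.

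An upper bound on the variance cannot show that this trade-off is necessary. One mean response has many implementations with different variances, as is familiar from roundoff noise in digital filters [9]. We therefore optimize over the implementation as well as the response. Our contribution has three parts.

(i) *Variance and level sets (Section III).* We prove a converse for every linear architecture on every graph. Each solution of $h(z)=w$, where $h$ is the mean response, consumes an explicit share of the $P$ shifts.

(ii) *Discrimination inside the spectrum (Section IV).* We characterize all achievable local shapes of the response. The resolutions at different frequencies form a simplex, which we compute with its exact constant and its dependence on the variance budget.

(iii) *Discrimination across a gap (Section V).* We find the exact exponential rate at which a band can be rejected, for every failure probability. This gives the optimal rate of linear consensus on high-girth Ramanujan graphs with lossy links.

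The closest methods come from other areas. Iterations generated by conformal maps are classical [11], as is the loop-gain test for mean-square stability [10]. Yarotsky [13], building on [12], identifies stationary SGD algorithms with contours, writes their noise gain as a contour integral, and accelerates SGD by giving the contour a corner. Our constructions use this viewpoint. The converse over all time-varying architectures, and the contours that meet it exactly, are to our knowledge new.

Section VI compares these limits with the standard filter and with nonlinear SGNNs. Section VII concludes, and the appendices contain the proofs.

## II. Stochastic Graph Architectures

On an undirected graph with $n$ nodes, the random shift operators are
$$
\mathbf S_t=\sum_e \xi_{t,e}\mathbf B_e .
$$
Here $\mathbf B_e$ is a real symmetric matrix supported on the endpoints of edge $e$. The variables $\xi_{t,e}\in\{0,1\}$ are independent and vanish with probability $p_e\in(0,1)$. This covers weighted adjacency and Laplacian matrices in the GRES$(p,q)$ model of [1] when every edge may fail, with $p_e=p$ for existing edges and $p_e=1-q$ for added ones. Put
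$$
\bar{\mathbf S}=\mathbb E\mathbf S_t,\qquad 
\boldsymbol\Sigma=\sum_e p_e(1-p_e)\mathbf B_e^2,\qquad 
m=\sum_e \frac{1-p_e}{p_e}\operatorname{rank}\mathbf B_e .
$$
We scale so that the eigenvalues $\lambda_i$ of $\bar{\mathbf S}$ lie in $[-1,1]$. An *edge vector* is a real unit vector in the range of some $\mathbf B_e$.

**Definition 1 (Linear architecture).** A linear architecture with $P$ shifts maps an input $\mathbf x$ to $\boldsymbol\Phi(\mathbf x)$ by
$$
\mathbf v_t=b_t\mathbf x+\sum_{s<t}A_{ts}\mathbf y_s,\qquad \mathbf y_t=\mathbf S_t\mathbf v_t,\qquad 
\boldsymbol\Phi(\mathbf x)=c_0\mathbf x+\sum_{t=1}^Pc_t\mathbf y_t, \tag{1}
$$
with arbitrary real scalar coefficients.

The coefficients may depend on the graph and the probabilities, but not on the realizations. The class includes the stochastic graph filter $\sum_{k\le K}h_k\mathbf S_k\cdots\mathbf S_1\mathbf x$, SGNNs with identity activation, Chebyshev and ARMA recursions, and averages of repeated transmissions.

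The mean output is $h(\bar{\mathbf S})\mathbf x$, where the *response*
$$
h(\lambda)=c_0+\lambda\, c^\top(I-\lambda A)^{-1}b
$$
is a polynomial of degree at most $P$. For a stochastic graph filter, it is the multivariate response of [1] restricted to the diagonal. We measure deviations by
$$
V=\sup_{\|\mathbf x\|=1}\mathbb E\|\boldsymbol\Phi(\mathbf x)-h(\bar{\mathbf S})\mathbf x\|^2 ,
$$
which is $n$ times the node-averaged variance of [1] at the worst unit input.

**Problem motivation.** Fix an interval $\Lambda\subseteq[-1,1]$ containing the spectrum. Call an architecture *admissible* if $|h|\le1$ on $\Lambda$ and $V\le C_v$. The slope $|h'(\omega)|$ measures how well it separates frequencies near $\omega$. We ask which responses are admissible for given $P$ and $C_v$. The answer limits every method of training the coefficients under a variance constraint.

## III. Variance and Level Sets

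Define the *noise potential* of the graph by
$$
U(z)=\frac1m\sum_{i:\lambda_i\neq0}\frac{\lambda_i^2}{|z-\lambda_i|^2},\qquad z\in\mathbb C .
$$

**Theorem 1.** *Consider any graph and any linear architecture with $P$ shifts such that $|h(\lambda_i)|\le1$ for all $\lambda_i\ne0$. For every complex $w$ with $|w|>1$,*
$$
\sum_{z:\,h(z)=w}U(z)\le P\Big(1+\frac{V}{(|w|-1)^2}\Big), \tag{2}
$$
*where roots are counted with multiplicity.*

*Proof.* See Appendix A.

With reliable links, the only restriction is that there are at most $P$ roots. With random links, a root also costs $U(z)$, and this cost is large near the spectrum. A steep response needs roots there.

**Remark 1.** Theorem 1 also holds when several features share one realization, provided each feature counts as a shift. The proof is the same, with $I\otimes\mathbf B_e$ in place of $\mathbf B_e$ in Lemma 1.

To meet (2), take a real Laurent series $\varphi(\zeta)=\varphi_{-1}\zeta+\sum_{j\ge0}\varphi_j\zeta^{-j}$ with $\varphi_{-1}\neq0$, and run
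$$
\varphi_{-1}\mathbf v_{t+1}+\sum_{j\ge0}\varphi_j\mathbf v_{t-j}=\mathbf S_t\mathbf v_t+k_t\mathbf x\quad(t\ge0),
\qquad \boldsymbol\Phi(\mathbf x)=\sum_t g_t\mathbf v_t, \tag{3}
$$
with $\mathbf v_t=0$ for $t\le0$. This has the form (1). Lemma 2 controls its noise by an integral over the contour $\varphi(e^{i\theta})$.

The converse and the construction match on the following graphs.

**Definition 2 (Homogeneous family).** A homogeneous family is a sequence of connected $d$-regular graphs with $n\to\infty$ that are edge-transitive or have girth tending to infinity. The shift is a fixed positive multiple of the Laplacian, each edge fails with probability $p$, and the eigenvalue distributions of $\bar{\mathbf S}$ converge weakly to a distribution $F$.

Rings, tori and high-girth regular graphs are examples. The limiting potential is
$$
U_\infty(z)=\int\frac{d\nu(\lambda)}{|z-\lambda|^2},\qquad d\nu=\frac{2p}{(1-p)d}\,\lambda^2\,dF. \tag{4}
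$$

## IV. Discrimination Inside the Spectrum

Fix distinct frequencies $\omega_1,\dots,\omega_J$. Let $P\to\infty$, allowing the graph and $C_v$ to depend on $P$, and put
$$
\beta=\log(e+C_v),\qquad \ell=\log(P/\beta),\qquad N=P/\ell^2 .
$$
Throughout this section, $\ell\to\infty$ and $\ell^2C_v\to\infty$. This covers every fixed positive budget, some vanishing budgets, and budgets as large as $e^{o(P)}$.

**Assumption 1.** There are positive constants $r,C_0,\rho_j^\pm$ such that the intervals $[\omega_j-r,\omega_j+r]$ are disjoint subsets of $\Lambda$, $\|\boldsymbol\Sigma\|\le C_0$, and
$$
U(z)\ge\frac{\pi\rho_j^-}{\operatorname{Im}z},\qquad 
\|\boldsymbol\Sigma^{1/2}(z-\bar{\mathbf S})^{-1}\mathbf u\|^2\le\frac{\pi\rho_j^+}{\operatorname{Im}z},\qquad 
\|(z-\bar{\mathbf S})^{-1}\mathbf u\|^2\le\frac{C_0}{\operatorname{Im}z}
$$
for all edge vectors $\mathbf u$, whenever $|\operatorname{Re}z-\omega_j|\le r$ and $1/P\le\operatorname{Im}z\le r$.

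The assumption says that the spectrum near $\omega_j$, smoothed at scale $1/P$, has a bounded and positive density. For adjacency or Laplacian shifts on vertex-transitive graphs of bounded degree, it holds at $\omega_j\neq0$ whenever the eigenvalue distribution has this property.

Let $\mathcal B_D$ be the Bernstein class of entire functions that are real on $\mathbb R$ and satisfy $|f(z)|\le e^{D|\operatorname{Im}z|}$. These are the functions of bandwidth $D$ bounded by one on $\mathbb R$. They satisfy $|f'(0)|\le D$, with equality for $\sin Dz$ [15].

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Every sequence of admissible architectures has a subsequence along which*
$$
h(\omega_j+z/N)\to f_j(z)\quad\text{locally uniformly in }z\in\mathbb C,\qquad j=1,\dots,J, \tag{5}
$$
*where $f_j\in\mathcal B_{D_j}$ and $\sum_j\rho_j^-D_j\le\pi/4$.*

*(ii) For any $f_j\in\mathcal B_{D_j}$ with $\sum_j\rho_j^+D_j\le\pi/4$, there are admissible architectures satisfying (5).*

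*Proof.* See Appendices B and C.

**Corollary 1.** *Consider a homogeneous family in which $F$ has a continuous positive density near each $\omega_j>0$, and take $n$ sufficiently large in terms of $P$. Then both parts of Theorem 2 hold with*
$$
\rho_j^-=\rho_j^+=\rho(\omega_j):=\frac{2p\,\omega_j^2F'(\omega_j)}{(1-p)d}.
$$
*In particular, at each such frequency $\omega$,*
$$
\sup_{\text{admissible}}|h'(\omega)|=(1+o(1))\,\frac{\pi}{4\rho(\omega)}\,\frac{P}{\log^2\!\big(P/\log(e+C_v)\big)} . \tag{6}
$$

*Proof.* See Appendix D.

The result separates three effects.

1. *Communication.* For a fixed variance budget, link failures cost a factor of order $\log^2P$ relative to Bernstein's bound. On a ring with $n/P\to\infty$, scaled so that its spectrum fills $[0,1]$, the optimal slope at $\omega=1/2$ is asymptotically $\frac{\pi^2(1-p)}{2p}P/\log^2P$.

2. *Variance budget.* Raising $C_v$ from a small constant to any power of $P$ leaves (6) unchanged. Gaining a factor $(1-\gamma)^{-2}$ in slope requires variance $\exp(P^{\gamma-o(1)})$. The trade-off thus has a sharp threshold.

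3. *Competition between frequencies.* With reliable links, a Chebyshev polynomial has optimally steep transitions throughout the spectrum. With random links, $\sum_j\rho(\omega_j)|h'(\omega_j)|\le(\pi/4+o(1))N$, and dividing the shifts among the frequencies is optimal.

The optimal recursion is explicit. Up to a small regularization, it is (3) with
$$
\varphi(\zeta)=\omega+\frac{2\rho\ell}{\pi}\,(\zeta+\zeta^{-1})\log\frac{8}{1+\zeta^{-2}} .
$$

## V. Discrimination Across a Gap

We now pass the zero frequency and reject all the others, which is the task of average consensus. With $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/n$, let
$$
\mathcal E_{P,n}=\inf_{\boldsymbol\Phi}\sup_{\|\mathbf x\|=1}\mathbb E\|\boldsymbol\Phi(\mathbf x)-\boldsymbol\Pi\mathbf x\|^2,
$$
where the infimum is over all linear architectures with $P$ shifts. This error includes both bias and variance.

**Assumption 2.** The graphs form a homogeneous family whose nonzero eigenvalues lie in $\Lambda_0=[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_+$. For some $c>0$, every interval $I\subseteq\Lambda_0$ has $F(I)\ge c|I|^2$.

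The non-bipartite Ramanujan graphs of [16] satisfy this assumption, with $F$ a rescaled Kesten–McKay law.

We use the following theorem of Hedenmalm and Shimorin [14]. On a complete, simply connected, real-analytic surface of nonpositive curvature, the Hele-Shaw domains $\Omega_t$, $t>0$, grown from a point $z_0$ are relatively compact and bounded by real-analytic Jordan curves. They increase continuously and exhaust the surface. They are uniquely determined by the property
$$
t\,v(z_0)\le\int_{\Omega_t}v\,d\mathrm{Area}\quad\text{for all bounded subharmonic }v\text{ on }\Omega_t. \tag{7}
$$

We apply it to the Riemann sphere minus $\Lambda_0$, with the metric $\Delta U_\infty|dz|^2$ and $z_0=0$. When $\infty\in\Omega_t$, let $\varphi^{(t)}$ map $\{|\zeta|>1\}$ conformally onto $\Omega_t$, fixing $\infty$ with positive leading coefficient.

**Theorem 3.** *Under Assumption 2, there is a $t$ such that $\varphi=\varphi^{(t)}$ satisfies*
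$$
\frac1{2\pi}\int_0^{2\pi}U_\infty(\varphi(e^{i\theta}))\,d\theta=1. \tag{8}
$$
*Put $\zeta_*=|\varphi^{-1}(0)|>1$. For constants $c,C>0$ independent of $P$,*
$$
\frac cP\,\zeta_*^{-2P}\le\liminf_{n\to\infty}\mathcal E_{P,n}\le\limsup_{n\to\infty}\mathcal E_{P,n}\le CP\,\zeta_*^{-2P}.
$$
*The recursion (3) generated by $\varphi$ attains the upper bound.*

*Proof.* See Appendix E.

Thus no time-varying schedule improves on the exponent of this one recursion. If $\bar{\mathbf S}$ is held fixed, the family of domains does not depend on $p$, which only selects a member through (8). As $p\to0$, the selected contour shrinks to $\Lambda_0$ and $\zeta_*$ tends to Chebyshev's rate.

## VI. Role of the Architecture

The filter used in [1]–[3] is far from the limit (6).

**Proposition 1.** *Let $\omega$ be interior to $\Lambda$. Suppose that $m\le C_0n$ and that at least $n/C_0$ eigenvalues have modulus at least $\lambda_*>|\omega|$. Every admissible stochastic graph filter $\sum_{k\le K}h_k\mathbf S_k\cdots\mathbf S_1\mathbf x$ satisfies*
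$$
|h'(\omega)|\le C\log(e+C_v),
$$
*with $C$ independent of $K$, $n$ and $C_v$.*

*Proof.* See Appendix F.

**Remark 2 (Smooth activations).** Suppose an SGNN has an activation that is differentiable at $0$ and vanishes there. For each realization, $\boldsymbol\Phi(\epsilon\mathbf x)/\epsilon$ converges as $\epsilon\to0$ to the output of a linear architecture. There are finitely many realizations, so a variance bound $C_v\|\mathbf x\|^2$ passes to the limit. Our converses therefore apply to the small-signal response of every such network.

The ReLU is not covered by this remark, and it can exceed the limit. Let $T_K$ be the Chebyshev polynomial of degree $K$.

**Proposition 2.** *Suppose the degrees and the norms $\|\mathbf B_e\|$ are bounded, and $p_e=p$. For $0<\epsilon\le1/2$, a ReLU SGNN with a linear readout and $O(K\log(K/\epsilon))$ shifts achieves, for all $\mathbf x$,*
$$
\mathbb E\|\boldsymbol\Phi(\mathbf x)-T_K(\bar{\mathbf S})\mathbf x\|^2\le\epsilon^2\|\mathbf x\|^2 .
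$$

*Proof.* See Appendix F.

ReLU networks thus reach $K$ of order $P/\log P$. In contrast, under Assumption 1, a linear architecture with bounded variance and $|h-T_K|\le1/2$ on $\Lambda$ has $K=O(P/\log^2P)$. Otherwise the rescalings (5) of $2h/3$ would not be equicontinuous.

## VII. Conclusions

A single inequality on level sets determines both the resolution of linear architectures inside the spectrum and their rejection rate across a gap. The trade-off proposed in [1] is therefore unavoidable for linear processing, although suitable recursions make it far milder than it is for the standard filter.

Theorem 1 holds for every graph and every $P$, while the two laws derived from it are asymptotic. Their exact constants are established for homogeneous families. For other graphs satisfying Assumption 1, the resolution is determined up to the ratio $\rho^+/\rho^-$. The optimal resolution of ReLU networks is not determined here.

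## Appendix A: Proof of Theorem 1

Throughout the appendices, $\mathbf n_t=(\mathbf S_t-\bar{\mathbf S})\mathbf v_t$. It has mean zero given the input and the earlier shifts, so $\mathbf x,\mathbf n_1,\mathbf n_2,\dots$ are uncorrelated. We write $W^{-1/2}$ for the pseudoinverse of $W^{1/2}$.

**Transposition.** With $\mathbf S=\operatorname{diag}(\mathbf S_1,\dots,\mathbf S_P)$, the architecture multiplies its input by
$$
\mathbf H=c_0I+(c^\top\otimes I)\,\mathbf S\,\big(I-(A\otimes I)\mathbf S\big)^{-1}(b\otimes I).
$$
Since $\mathbf S$ is symmetric, $\mathbf H^\top$ has the same form with $(A^\top,c,b)$ in place of $(A,b,c)$. After reversing the order of the shifts, it is a linear architecture with the same response. We work with this transposed architecture, so that
$$
\big\|\mathbb E[(\mathbf H-\mathbb E\mathbf H)(\mathbf H-\mathbb E\mathbf H)^\top]\big\|=V. \tag{9}
$$

**Noise propagation.** Let $\mathbf x$ be standard Gaussian and independent of the shifts. Stack the $\mathbf y_t$ into $\mathbf y$ and the $\mathbf n_t$ into $\mathbf n$. The covariance $\mathbf W$ of $\mathbf n$ is block diagonal. Put
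$$
\mathbf G=(I-A\otimes\bar{\mathbf S})^{-1},\quad \mathbf R=\mathbf G-I,\quad \mathbf X=\mathbf G(b\otimes\bar{\mathbf S}),\quad \mathbf Y=(c^\top\otimes I)\mathbf G .
$$
Then (1) gives
$$
(\bar{\mathbf S}\mathbf v_t)_{t\le P}=\mathbf y-\mathbf n=\mathbf X\mathbf x+\mathbf R\mathbf n,\qquad 
\boldsymbol\Phi(\mathbf x)=h(\bar{\mathbf S})\mathbf x+\mathbf Y\mathbf n .
$$
By Lemma 1, the first vector lies in $\operatorname{ran}\mathbf W$ almost surely, and its image under $\mathbf W^{-1/2}$ has mean square at most $Pm$. Its covariance is $\mathbf X\mathbf X^\top+\mathbf R\mathbf W\mathbf R^\top$. Hence $\operatorname{ran}\mathbf W$ contains $\operatorname{ran}\mathbf X$ and is invariant under $\mathbf R$. Together with (9), we get
$$
\|\mathbf W^{-1/2}\mathbf X\|_F^2+\|\mathbf W^{-1/2}\mathbf R\mathbf W^{1/2}\|_F^2\le Pm,\qquad 
\|\mathbf Y\mathbf W^{1/2}\|^2=V. \tag{10}
$$

**Roots as eigenvalues.** Let $\mathbf D$ be the function of $\bar{\mathbf S}$ equal to $1/(w-h(\lambda))$ at $\lambda\ne0$ and to $0$ at $\lambda=0$. Then $\|\mathbf D\|\le1/(|w|-1)$. Set $\mathbf T=\mathbf R+\mathbf X\mathbf D\mathbf Y$.

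In an eigenbasis of $\bar{\mathbf S}$, the matrix $\mathbf T$ splits into $P\times P$ blocks. The block at $\lambda=0$ is zero. The block at $\lambda\neq0$ is $\lambda Q_\lambda$, where
$$
Q_\lambda=AG+\frac{Gbc^\top G}{w-h(\lambda)},\qquad G=(I-\lambda A)^{-1}.
$$
We have $I-(z-\lambda)AG=G(I-zA)$, which has determinant one because $A$ is nilpotent. We also have $h(z)-h(\lambda)=(z-\lambda)c^\top G(I-zA)^{-1}b$. The determinant formula for rank-one updates gives
$$
\det\big(I-(z-\lambda)Q_\lambda\big)=\frac{w-h(z)}{w-h(\lambda)} .
$$
The nonzero eigenvalues of $\mathbf T$ are therefore the numbers $\lambda_i/(z-\lambda_i)$ with $h(z)=w$ and $\lambda_i\neq0$.

The space $\operatorname{ran}\mathbf W$ is invariant under $\mathbf T$. On the quotient by this space, $\mathbf T$ agrees with the nilpotent matrix $\mathbf R$. So $\mathbf W^{-1/2}\mathbf T\mathbf W^{1/2}$ has the same nonzero eigenvalues as $\mathbf T$. By Schur's inequality, their squared moduli sum to at most its squared Frobenius norm. Thus
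$$
m\sum_{h(z)=w}U(z)\le\Big(\|\mathbf W^{-1/2}\mathbf R\mathbf W^{1/2}\|_F+\|\mathbf W^{-1/2}\mathbf X\|_F\frac{\sqrt V}{|w|-1}\Big)^2 .
$$
Cauchy–Schwarz and (10) give (2). ∎

## Appendix B: Proof of Theorem 2(i)

We average (2) over a circle of levels and test the resulting measure against a harmonic function. Take $\ell$ large and set
$$
\delta=\ell^4e^{-\ell},\qquad \delta_1=\ell^3\delta,\qquad \eta=1/\ell,\qquad 
\ell'=\log(\eta/\delta_1)=\ell-8\log\ell .
$$
Note that $\delta=\ell^4\beta/P\ge1/P$.

**Averaging.** Let $w_0=1+\ell\sqrt{e+C_v}$, so that $\log w_0\le\beta\ell$. The function $u=\log^+(|h|/w_0)$ is subharmonic and vanishes near $\Lambda$. By Jensen's formula, its Riesz measure $\mu=\Delta u/2\pi$ is the average over $|w|=w_0$ of the counting measures of $\{h=w\}$. Theorem 1 gives $\int U\,d\mu\le(1+\ell^{-2})P$.

Write $y=\operatorname{Im}z$ and
$$
I_j=\int_{|z-\omega_j|<r,\ y>0}\frac{d\mu}{\max(y,\delta)} .
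$$
The potential $U$ decreases in $|y|$, and $\mu$ is symmetric under conjugation. Assumption 1 therefore gives
$$
2\pi\sum_j\rho_j^-I_j\le(1+\ell^{-2})P. \tag{11}
$$

**Test function.** Fix $j$ and translate $\omega_j$ to $0$. For $y\ge0$, put $z'=-iz$ and
$$
X(z)=i\log\frac{z'+\eta}{z'+\delta_1}=i\int_{\delta_1}^{\eta}\frac{dt}{z'+t},\qquad 
\psi=\operatorname{Re}\frac{X^2}{z'} .
$$
The function $\psi$ is harmonic for $y>0$. The two expressions for $X$ give
$$
X(0)=i\ell',\quad |\operatorname{Re}X|\le\frac\pi2,\quad |X|\le\min\Big(\ell',\frac{\eta}{|z|}\Big),\quad |X'|\le\min\Big(\frac1{\delta_1},\frac{\eta}{|z|^2}\Big).
$$

We need two bounds on $\psi$. First, maximizing a quadratic in $\operatorname{Im}X$ shows that $\operatorname{Re}(X^2/z')\le(\operatorname{Re}X)^2/\operatorname{Re}z'$. Thus $\psi\le\pi^2/(4y)$.

Second, $|X^2+\ell'^2|=|X-X(0)|\,|X+X(0)|\le2\ell'|z|/\delta_1$. Thus $\psi+\ell'^2y/|z|^2\le2\ell'/\delta_1\le\pi^2/(4\delta)$.

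Using the first bound for $y\ge\delta$ and the second for $y<\delta$, we obtain
$$
\psi+\ell'^2\frac{y}{|z|^2}\mathbf 1_{|z|<\delta}\le\frac{\pi^2}{4\max(y,\delta)} . \tag{12}
$$

Fix a smooth cutoff $0\le\chi\le1$ supported in $|z|<r$ and equal to one on $|z|\le r/2$. Since $u$ vanishes near $[-r,r]$, integration by parts has no boundary term:
$$
\int_{y>0}\chi\psi\,d\mu=\frac1{2\pi}\int_{y>0}u\,\Delta(\chi\psi)\,dA .
$$
Here $\Delta(\chi\psi)$ is supported in $r/2\le|z|\le r$ and is $O(\eta^2)$. The Bernstein–Walsh inequality [17] gives $|h|\le(1+\sqrt2)^P$ on $|z|\le r$, so $u\le P$ there. The integral is thus $O(P/\ell^2)$. Multiplying (12) by $\chi$ and integrating gives
$$
\ell'^2\int_{|z|<\delta,\ y>0}\frac{y}{|z|^2}\,d\mu\le\frac{\pi^2}4I_j+O(P/\ell^2). \tag{13}
$$

**Local bandwidth.** Let $\tau_j=\frac{2}{\pi\delta}\int_0^\pi\log^+|h(\delta e^{i\theta})|\sin\theta\,d\theta$. Green's identity on the half-disc gives Carleman's formula
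$$
\frac1{\pi\delta}\int_0^\pi u(\delta e^{i\theta})\sin\theta\,d\theta=\int_{|z|<\delta,\ y>0}y\Big(\frac1{|z|^2}-\frac1{\delta^2}\Big)d\mu .
$$
Since $\log^+|h|\le u+\beta\ell$, (13) yields $\tau_j\le\pi^2I_j/(2\ell'^2)+O(P/\ell^3)$. By (11),
$$
\sum_j\rho_j^-\tau_j\le(\pi/4+o(1))N .
$$
Pass to a subsequence with $\tau_j/N\to D_j$ for every $j$. Because $N\delta=\beta\ell^2\to\infty$, Lemma 3 gives
$$
\log|h(\omega_j+z/N)|\le(D_j+o(1))|\operatorname{Im}z|
$$
uniformly on compact sets. Montel's theorem completes the proof. ∎

## Appendix C: Proof of Theorem 2(ii)

We first treat one frequency $\omega$. Fix $\rho>\rho^+$ and $\alpha\in(0,1]$, and set
$$
T=\lfloor\alpha P\rfloor,\qquad a=\frac{2\rho\ell}\pi,\qquad M=\frac{T}{2a\ell},\qquad \varepsilon=\frac{\beta}{2P}=\frac{e^{-\ell}}2 .
$$
Use (3) with $\varphi=\omega+\phi$, where
$$
\phi(\zeta)=a\zeta\Big(1+\frac2T+\zeta^{-2}\Big)\log\frac{8}{1+\varepsilon+\zeta^{-2}} .
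$$
This function is analytic for $1\le|\zeta|<\infty$, odd, and real on the real axis. Fix a real function $k$ and a complex function $g$ in $C_c^\infty(0,1)$, and use the weights
$$
k_t=\frac2M\,k(t/T)\cos\frac{\pi t}2,\qquad g_t=\frac2T\operatorname{Re}\big(i^{1-t}g(t/T)\big).
$$
The architecture uses at most $T$ shifts. Constants below may depend on $\rho,\alpha,k,g$ and Assumption 1.

**The contour.** By symmetry it suffices to consider $\zeta=Re^{i(\pi/2-s)}$ with $R\ge1$ and $0\le s\le\pi/2$. Write the logarithm in $\phi$ as $L_1+iL_2$. Then $L_1\ge1$ and $0\le L_2<\pi/2$. Multiplying out gives
$$
\operatorname{Im}\phi\ge 2aL_2\sin s+a\Big(\frac2T+R-1\Big)L_1\cos s,\qquad |\phi|\ge2a\sin s .
$$
For $a>1$, it follows that $\phi$ omits $[-2,2]$ on $|\zeta|\ge1$. This interval contains the spectrum of $\bar{\mathbf S}-\omega I$.

Now let $R\in\{1,1+\varepsilon\}$ and $s_1=1/(a\log^2a)$. The number $1+\varepsilon+\zeta^{-2}$ has real part in $[\varepsilon,3\varepsilon+2s^2]$, imaginary part $-R^{-2}\sin2s$, and modulus at most $3\varepsilon+2s$. For large $\ell$, this gives four estimates.

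- (a) If $s\le\sqrt\varepsilon$, then $L_1\ge\ell/2$, so $\operatorname{Im}\phi\ge(2/T+R-1)a\ell/4$.
- (b) If $\ell\varepsilon\le s\le4/a$, then $L_2\to\pi/2$ uniformly, so $\operatorname{Im}\phi\ge(1-o(1))\pi as$.
- (c) If $s\ge s_1$, then $\operatorname{dist}(\phi,[-2,2])\ge as/2$. This follows from (b) for $s\le4/a$, and from $|\phi|\ge4as/\pi>4$ otherwise.
- (d) If $s\le s_1$, then $|\phi|\le Cas_1\log(1/s_1)=o(1)$. By (a) and (b), $\operatorname{Im}\phi\ge1/P$, so Assumption 1 applies at $z=\omega+\phi$.

On the unit circle, (a) and (b) give $\operatorname{Im}\phi\ge1/(4M)$ for $s\le 4/a$. Combining this with (c) and (d), we have for $|\zeta|=1$ and every edge vector $\mathbf u$,
$$
\operatorname{dist}(\phi,[-2,2])\ge\frac1{4M},\qquad \|(\varphi-\bar{\mathbf S})^{-1}\mathbf u\|^2\le CM. \tag{14}
$$

**Loop gain.** Take $R=1+\varepsilon$ and integrate $\|\boldsymbol\Sigma^{1/2}(\varphi-\bar{\mathbf S})^{-1}\mathbf u\|^2$ over $s$. The range $s\le\ell\varepsilon$ contributes $O(1/a)$ by (a) and (d). The range $\ell\varepsilon\le s\le s_1$ contributes at most $(1+o(1))\rho^+\ell/a$ by (b) and (d). The rest contributes $O(1/(a^2s_1))=o(1)$ by (c). Summing over the four quadrants, the gain in Lemma 2 satisfies
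$$
\kappa\le\frac{2\rho^+\ell}{\pi a}+o(1)=\frac{\rho^+}{\rho}+o(1). \tag{15}
$$
It is therefore bounded away from one.

**Mean response.** Put $K(\zeta)=\sum k_t\zeta^{-t}$ and $G(\zeta)=\sum g_t\zeta^t$. On the upper half of the unit circle, write $\zeta=ie^{i\sigma/T}$ with $|\sigma|\le\pi T/2$. Two summations by parts give
$$
|G|+\frac MT|K|\le\frac{C}{(1+|\sigma|)^2}. \tag{16}
$$
For each fixed $\sigma$,
$$
G\to i\!\int g(t)e^{i\sigma t}dt,\qquad \frac MTK\to\int k(t)e^{-i\sigma t}dt,\qquad M\phi\to i(1+i\sigma).
$$
By the representation in Lemma 2, for real $z$ with $|z|\le2M$,
$$
h(\omega+z/M)=\frac1{2\pi}\int_0^{2\pi}\frac{GK}{\phi-z/M}\,d\theta
=2\operatorname{Re}\frac1{2\pi}\int_{|\sigma|\le\pi T/2}\frac{G\cdot(M/T)K}{M\phi-z}\,d\sigma .
$$
The last denominator has modulus at least $1/4$ by (14). By (16) and dominated convergence, $h(\omega+z/M)-f_{k,g}(z)\to0$ uniformly in $z$, where
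$$
f_{k,g}(z)=2\operatorname{Re}\int_0^1e^{-iz\tau}\Big(e^{-\tau}\int g(\tau+t)k(t)\,dt\Big)d\tau . \tag{17}
$$
Here we used $(1+i(\sigma+z))^{-1}=\int_0^\infty e^{-(1+i\sigma+iz)\tau}d\tau$ and Fourier inversion. Letting $k$ approach a point mass at $0$ shows that the functions in parentheses in (17) are dense in $L^1(0,1)$.

**Variance.** Let $\|\mathbf x\|=1$. By (16), the means of $|K|$ and $|G|$ on the unit circle are at most $C/M$ and $C/T$. Since $\mathbb E\mathbf v_t$ is the circle mean of $\zeta^tK(\varphi-\bar{\mathbf S})^{-1}\mathbf x$, (14) gives $\|\mathbb E\mathbf v_t\|\le C$. Lemma 2 and (15) then give
$$
\sum_{t\le T}q_t\le CT(1+\varepsilon)^{2T}\le CT(e+C_v).
$$
The noise $\mathbf n_t$ reaches the output through the circle mean of $\zeta^{-t}G(\varphi-\bar{\mathbf S})^{-1}$. By (14), this matrix maps each edge vector to a vector of norm at most $C\sqrt M/T$. The covariance of $\mathbf n_t$ is a nonnegative combination of projections onto edge vectors, with total weight $q_t$. Hence
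$$
V\le\frac{CM}{T^2}\sum_{t\le T}q_t\le\frac{C(e+C_v)}{\ell^2}=o(C_v). \tag{18}
$$

**General shapes.** Replacing every $f_j(z)$ by $f_j((1-\gamma)z)$ frees part of the budget. By a diagonal argument, we may thus assume all $D_j>0$. For small $\gamma>0$, put
$$
\tilde f_j(z)=(1-\gamma)\,f_j((1-2\gamma)z)\Big(\frac{\sin(\gamma D_jz/2)}{\gamma D_jz/2}\Big)^2 .
$$
This function has exponential type at most $(1-\gamma)D_j$. On $\mathbb R$ it is integrable, vanishes at infinity, and is bounded by $1-\gamma$.

Choose $\rho_j=\rho_j^+/(1-\gamma)$ and $\alpha_j=4\rho_j^+D_j/\pi$. Then $\sum_j\alpha_j\le1$ and $M_j/N\to(1-\gamma)D_j$. By the Paley–Wiener theorem and the density noted after (17), the $j$th recursion can be given a response within $\gamma/(2J)+o(1)$ of $\tilde f_j(N(\lambda-\omega_j))$, uniformly on $[-1,1]$.

Run the $J$ recursions on separate shifts and add their outputs. The $\omega_j$ are distinct and $N\to\infty$, so $|h|\le1-\gamma/2+o(1)$ on $[-1,1]$. With (18), the architecture is admissible for large $P$. Letting $\gamma\to0$ slowly gives (5) on the real line. Part (i) and the identity theorem extend the convergence to $\mathbb C$. ∎

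## Appendix D: Proof of Corollary 1

Write $\mathbf B_e=b\,\mathbf u_e\mathbf u_e^\top$, with $\mathbf u_e$ the normalized incidence vector and $b>0$ a scalar. Then $\boldsymbol\Sigma=bp\,\bar{\mathbf S}$ and $m=nd(1-p)/(2p)$. For any function $f$, the average of $\mathbf u_e^\top f(\bar{\mathbf S})\mathbf u_e$ over the edges is
$$
\frac{2\operatorname{tr}(\bar{\mathbf S}f(\bar{\mathbf S}))}{b(1-p)nd}.
$$
On an edge-transitive graph, every edge attains this average. On a regular graph, the same holds for each polynomial $f$ once the girth is large enough. So the spectral measures of the edge vectors converge weakly, uniformly in $e$, to a fixed multiple of $\lambda\,dF$. Consequently,
$$
U(z)\to U_\infty(z),\qquad \|\boldsymbol\Sigma^{1/2}(z-\bar{\mathbf S})^{-1}\mathbf u_e\|^2\to U_\infty(z), \tag{19}
$$
uniformly in $e$ and locally uniformly off any closed interval containing all the nonzero eigenvalues.

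By continuity of the density, $(\operatorname{Im}z)\,U_\infty(z)\to\pi\rho(\omega_j)$ as $z\to\omega_j$ from the upper half-plane. For each $\gamma>0$, Assumption 1 thus holds with $\rho_j^\pm=(1\pm\gamma)\rho(\omega_j)$, a small $r$, and $n$ large in terms of $P$. On a ring, $n/P\to\infty$ suffices, since the eigenvalues can be coupled with $F$ to within $O(1/n)$.

Apply Theorem 2 and let $\gamma\to0$. Formula (6) follows from $|f'(0)|\le D$ and the choice $f(z)=\sin Dz$. ∎

## Appendix E: Proof of Theorem 3

**The domain.** The metric density $\Delta U_\infty=4\int|z-\lambda|^{-4}d\nu$ is positive and real-analytic, and the metric remains so in the coordinate $1/z$ at infinity. The density is an integral of squared moduli of analytic functions. Its logarithm is therefore subharmonic, so the curvature is nonpositive.

Assumption 2 gives $\Delta U_\infty\ge c\operatorname{dist}(z,\Lambda_0)^{-2}$ near $\Lambda_0$, so the metric is complete and [14] applies. By uniqueness, $\Omega_t$ is symmetric under conjugation, and so $\varphi^{(t)}$ has real coefficients.

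Let $\Gamma_t$ be the Green function of $\Omega_t$ with pole at $\infty$, so that $\Gamma_t(\varphi^{(t)}(\zeta))=\log|\zeta|$. Since $U_\infty(\infty)=0$, the Poisson–Jensen formula shows that the left side of (8) equals
$$
\frac1{2\pi}\int_{\Omega_t}\Gamma_t\,\Delta U_\infty\,dA. \tag{20}
$$
This quantity is continuous in $t$. It tends to zero as $t$ decreases to the time at which the boundary passes through $\infty$. Assumption 2 implies $U_\infty=\infty$ on $\Lambda_0$, and hence $U_\infty(z)\to\infty$ as $z\to\Lambda_0$. The domains exhaust the surface, so the left side of (8) tends to infinity with $t$. Thus (8) has a solution $t$, which we fix.

**Lower bound.** Fix $P$ and take $\epsilon^2>\liminf_n\mathcal E_{P,n}$. We may assume $0<\epsilon<1/2$. Along a subsequence, there are architectures with $V\le\epsilon^2$, $|h_n(0)-1|\le\epsilon$, and $|h_n|\le\epsilon$ at the nonzero eigenvalues. These eigenvalues become dense in $\Lambda_0$. A further subsequence therefore converges to a nonconstant polynomial $h$ of degree at most $P$, with $|h|\le\epsilon$ on $\Lambda_0$ and $h(0)\ge1/2$.

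Apply Theorem 1 to $\boldsymbol\Phi/\epsilon$, and pass to the limit using (19) and Hurwitz's theorem. For $|w|=w_0:=(1+\sqrt P)\epsilon$, this gives $\sum_{h(z)=w}U_\infty(z)\le P+1$.

Let $u=\log^+(|h|/w_0)$, with Riesz measure $\mu$. It vanishes near $\Lambda_0$ and grows logarithmically, while $U_\infty=O(|z|^{-2})$. Averaging over $w$ and integrating by parts gives
$$
\frac1{2\pi}\int_{\mathbb C}u\,\Delta U_\infty\,dA=\int U_\infty\,d\mu\le P+1 .
$$
Because $\deg h\le P$, the function $u-P\Gamma_t$ is subharmonic and bounded above on $\Omega_t$, including at $\infty$. Inequality (7) extends to it by truncation from below. Using $u\,\Delta U_\infty\ge0$, (8) and (20), we get
$$
t\big(u(0)-P\log\zeta_*\big)\le\int_{\Omega_t}(u-P\Gamma_t)\,\Delta U_\infty\,dA\le2\pi(P+1)-2\pi P .
$$
Hence $1/(2w_0)\le e^{2\pi/t}\zeta_*^P$, which gives $\epsilon^2\ge c\,\zeta_*^{-2P}/P$.

**Upper bound.** Run (3) with $k_0=1$ and all other input weights zero. Let $r_j$ be as in Lemma 2 and take $R=1+1/P$. By Parseval's identity and (8), the mean of $U_\infty\circ\varphi$ on $|\zeta|=R$ is
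$$
\sum_{j\ge1}R^{-2j}\int r_j^2\,d\nu\le R^{-2}.
$$
By (19), $\kappa\le R^{-1}$ for large $n$. The domain $\Omega_t$ has positive distance from $\Lambda_0$, so $\sum_jr_j(\lambda)^2\le C$ on $\Lambda_0$. For $\|\mathbf x\|=1$, Lemma 2 now gives $q_{P+1}\le CP$. Since $\boldsymbol\Sigma\succeq c(I-\boldsymbol\Pi)$,
$$
\mathbb E\|(I-\boldsymbol\Pi)\mathbf v_{P+1}\|^2\le CP .
$$
The noise is orthogonal to $\mathbf 1$, so $\boldsymbol\Pi\mathbf v_{P+1}=r_{P+1}(0)\boldsymbol\Pi\mathbf x$. In $|\zeta|>1$, the function $1/\varphi$ is the sum of one simple pole, of modulus $\zeta_*$, and a bounded analytic function. Thus $|r_{P+1}(0)|\ge c\,\zeta_*^P$ for large $P$. The output $\mathbf v_{P+1}/r_{P+1}(0)$ uses $P$ shifts and has the stated error. Small $P$ are covered by enlarging $C$. ∎

## Appendix F: Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mathbf x$ be standard Gaussian, let $W_t$ be the covariance of $\mathbf n_t$, and put $H_t(\lambda)=\sum_{k\ge t}h_k\lambda^{k-t}$. The output noise is $\sum_{t\ge1}H_t(\bar{\mathbf S})\mathbf n_t$. Its terms are uncorrelated, so $\|H_t(\bar{\mathbf S})W_t^{1/2}\|_F^2\le nV$.

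Since $\mathbb E[\bar{\mathbf S}\mathbf v_t\mid\mathbf x]=\bar{\mathbf S}^t\mathbf x$, Lemma 1 and Jensen's inequality give $\operatorname{ran}\bar{\mathbf S}^t\subseteq\operatorname{ran}W_t$ and $\|W_t^{-1/2}\bar{\mathbf S}^t\|_F^2\le m$. Cauchy–Schwarz for the trace then yields
$$
\sum_i|\lambda_i^tH_t(\lambda_i)|\le\sqrt{nmV}.
$$
Because $h_t\lambda^t=\lambda^tH_t-\lambda^{t+1}H_{t+1}$, we obtain $|h_t|\le C\sqrt V\lambda_*^{-t}$ for all $t\ge1$.

Together with $|h(\omega)|\le1$, this gives $|h|\le1+C\sqrt V$ on a fixed disc about $\omega$. By Lemma 3, $h$ is bounded by a constant on a disc about $\omega$ of radius $c/\log(e+V)$. Cauchy's estimate completes the proof. ∎

**Proposition 2.** Let $\sigma$ be the ReLU and $d$ the maximum degree. Store each signal $\mathbf v$ as the two features $\sigma(\pm\mathbf v)$. For a stored feature $\mathbf g$, use $2R$ independent shifts to form
$$
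(1-p)\Big(\max_{k\le R}\sigma(\mathbf S_k\mathbf g)-\max_{k\le R}\sigma(-\mathbf S'_k\mathbf g)\Big). \tag{21}
$$
Layers of order-zero filters compute the entrywise maxima through $\max(a,b)=a+\sigma(b-a)$, with no further shifts.

At node $i$, put $a_e=(\mathbf B_e\mathbf g)_i$. The first maximum equals $\sum_e\sigma(a_e)$ as soon as one realization keeps exactly those incident edges with $a_e>0$. Each realization does so with probability at least $\vartheta=\min(p,1-p)^d$. The second maximum behaves in the same way.

So (21) equals $(\bar{\mathbf S}\mathbf g)_i$ except with probability at most $2e^{-\vartheta R}$, and its error never exceeds $\sum_e|a_e|$. This estimates $\bar{\mathbf S}\mathbf v$ with root-mean-square error at most $Ce^{-\vartheta R/2}\|\mathbf v\|$.

Use this estimate in the recursion $\mathbf v_0=\mathbf x$, $\mathbf v_1=\bar{\mathbf S}\mathbf x$, $\mathbf v_{k+1}=2\bar{\mathbf S}\mathbf v_k-\mathbf v_{k-1}$. Errors propagate through Chebyshev polynomials of the second kind, which are bounded by $K$ on $[-1,1]$. For $\|\mathbf x\|=1$, the largest root-mean-square error $E$ over $k\le K$ therefore satisfies
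$$
E\le CK^2e^{-\vartheta R/2}(1+E).
$$
Taking $R=O(\log(K/\epsilon))$ gives $E\le\epsilon$ with $4KR$ shifts. ∎

## Appendix G: Lemmas and Proofs

**Lemma 1.** *Let $\mathbf v$ be square integrable and independent of $\mathbf S_t$, and let $W$ be the covariance of $(\mathbf S_t-\bar{\mathbf S})\mathbf v$. Then $\bar{\mathbf S}\mathbf v\in\operatorname{ran}W$ almost surely, and $\mathbb E\|W^{-1/2}\bar{\mathbf S}\mathbf v\|^2\le m$.*

*Proof.* Put $\mathbf g_e=\mathbf B_e\mathbf v$ and $G_e=\mathbb E\,\mathbf g_e\mathbf g_e^\top$. Then $W=\sum_ep_e(1-p_e)G_e$, and $\mathbf g_e\in\operatorname{ran}G_e$ almost surely. For every vector $\mathbf a$, two applications of Cauchy–Schwarz give
$$
|\mathbf a^\top\bar{\mathbf S}\mathbf v|\le\sum_e(1-p_e)\|G_e^{1/2}\mathbf a\|\,\|G_e^{-1/2}\mathbf g_e\|\le(\mathbf a^\top W\mathbf a)^{1/2}Z^{1/2},
$$
where $Z=\sum_e\frac{1-p_e}{p_e}\|G_e^{-1/2}\mathbf g_e\|^2$. Thus $\bar{\mathbf S}\mathbf v\perp\ker W$ and $\|W^{-1/2}\bar{\mathbf S}\mathbf v\|^2\le Z$. Finally, $\mathbb E\|G_e^{-1/2}\mathbf g_e\|^2=\operatorname{rank}G_e\le\operatorname{rank}\mathbf B_e$, so $\mathbb EZ\le m$. ∎

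The next lemma is a form of the loop-gain argument in [10], [12], [13].

**Lemma 2.** *Expand $1/(\varphi(\zeta)-\lambda)=\sum_{j\ge1}r_j(\lambda)\zeta^{-j}$ at infinity. The recursion (3) satisfies*
$$
\mathbf v_t=\sum_{s<t}r_{t-s}(\bar{\mathbf S})(k_s\mathbf x+\mathbf n_s).
$$
*Suppose that, on $R\le|\zeta|<\infty$, $\varphi$ is analytic and omits every eigenvalue whose eigenspace is not orthogonal to all edge vectors. Suppose also that*
$$
\kappa:=\sup_{\mathbf u}\frac1{2\pi}\int_0^{2\pi}\|\boldsymbol\Sigma^{1/2}(\varphi(Re^{i\theta})-\bar{\mathbf S})^{-1}\mathbf u\|^2d\theta<1,
$$
*where the supremum is over edge vectors. Then $q_t=\mathbb E\|\boldsymbol\Sigma^{1/2}\mathbf v_t\|^2$ satisfies*
$$
\sum_{t\le T}R^{-2t}q_t\le\frac1{1-\kappa}\sum_{t\le T}R^{-2t}\|\boldsymbol\Sigma^{1/2}\mathbb E\mathbf v_t\|^2 .
$$

*Proof.* The representation follows by taking formal generating functions in (3). The covariance of $\mathbf n_s$ is
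$$
\sum_ep_e(1-p_e)\,\mathbb E[(\mathbf B_e\mathbf v_s)(\mathbf B_e\mathbf v_s)^\top].
$$
This is a nonnegative combination of projections onto edge vectors, with total weight $q_s$. The noises are uncorrelated, so
$$
q_t=\|\boldsymbol\Sigma^{1/2}\mathbb E\mathbf v_t\|^2+\sum_{s<t}\mathbb E\|\boldsymbol\Sigma^{1/2}r_{t-s}(\bar{\mathbf S})\mathbf n_s\|^2 .
$$
Parseval's identity gives $\sum_jR^{-2j}\|\boldsymbol\Sigma^{1/2}r_j(\bar{\mathbf S})\mathbf u\|^2\le\kappa$ for each edge vector. Multiply the last display by $R^{-2t}$ and sum over $t\le T$. The noise terms contribute at most $\kappa\sum_{s\le T}R^{-2s}q_s$, which proves the claim. ∎

**Lemma 3.** *Let $h$ be a real polynomial with $|h|\le1$ on $[-\delta,\delta]$, and put $\tau=\frac2{\pi\delta}\int_0^\pi\log^+|h(\delta e^{i\theta})|\sin\theta\,d\theta$. For $|z|\le\delta/2$,*
$$
\log|h(z)|\le\tau\,|\operatorname{Im}z|\,(1+22|z|/\delta).
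$$

*Proof.* On the upper half-disc, $\log^+|h|$ is at most the harmonic function with the same boundary values. This function vanishes on the diameter, so it equals
$$
\sum_{k\ge1}a_k(|z|/\delta)^k\sin k\theta,\qquad a_k=\frac2\pi\int_0^\pi\log^+|h(\delta e^{i\theta})|\sin k\theta\,d\theta .
$$
The inequality $|\sin k\theta|\le k\sin\theta$ gives $|a_k|\le k\tau\delta$. It then bounds the series by $\tau\operatorname{Im}z\sum_kk^2(|z|/\delta)^{k-1}$. For $|z|\le\delta/2$, the last sum is at most $1+22|z|/\delta$. The lower half-disc follows by symmetry. ∎
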